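\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Stable determination of functions by metric slopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We strengthen the determination theorem of Daniilidis and Salas to an inequality between functions with different slopes, valid in every metric space. On a closed manifold of dimension $n\geq2$ we then find the exact rate of stability. If the slope of a function of class $\mathcal{C}^k$ is known up to an error $\eps$, and its values are known at critical points, then the function is determined among all continuous functions up to an error of order $\eps^{(k-n)/(k-1)}$ when $k>n$, and of order $(\log\frac1\eps)^{-n}$ when $k=n$. Both rates are optimal, and for $k<n$ there is no uniform stability.

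\vspace{0.55cm}

\noindent\textbf{Key words} Metric slope, determination of a function, stability, near-critical value.

\vspace{0.55cm}

\noindent\textbf{AMS Subject Classification} \ \textit{Primary} 49J52 ;
\textit{Secondary} 30L15, 35F21, 49K40, 58K05

\section{Introduction}

For a real-valued function $f$ on a metric space $(M,d)$, the fastest rate of descent from a point $x$ is measured by the \emph{metric slope} of De Giorgi, Marino and Tosques \cite{DMT},
\[
|\nabla f|(x)=\limsup_{y\rightarrow x}\frac{(f(x)-f(y))^{+}}{d(x,y)},
\]
with the value $0$ at isolated points. For a smooth function on a Riemannian manifold this is the norm of the gradient. We write $\Crit(f)$ for the set where the slope vanishes.\smallskip

Although the slope records no direction, it determines continuous convex functions that are bounded from below, up to a constant \cite{BCD,PSV,TZ}. Daniilidis and Salas showed that convexity can be traded for compactness and data on the critical set. Given any topology $\tau$ on $M$, they call $f$ \emph{$\tau$-coercive} if $[f\leq t]=\{x: f(x)\leq t\}$ is $\tau$-compact whenever $t<\sup f$.

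\begin{theorem}[{exact determination, \cite[Theorem~2.4]{DS}}]\label{thm:DS}
Suppose that two $\tau$-continuous, $\tau$-coercive functions $f,g$ have the same finite slope at each point of $M$. If $g-f$ is constant on $\Crit(f)$, then it is constant on $M$.
\end{theorem}

This was extended to abstract descent moduli in \cite{DMS}, and to complete metric spaces by Daniilidis, L\^e and Salas \cite[Theorem~3.6]{DLS}; see also Ivanov and Zlateva \cite{IZ}. In \cite{DLS} the functions are only continuous and bounded from below, and they must also have equal lower limits along asymptotically critical sequences (recalled below).\smallskip

These theorems need the slopes to be exactly equal, or exactly ordered. Here we ask what survives when they are only close:
\begin{equation}\label{eq:question}
\big|\,|\nabla f|-|\nabla g|\,\big|\leq\eps\ \text{ on }M,\quad f=g\ \text{ on }\Crit(f)\cup\Crit(g)\quad\implies\quad\|f-g\|_\infty\leq\ ?
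\end{equation}
For convex functions on Hilbert spaces, Daniilidis and Drusvyatskiy \cite{DD} obtained a local bound of order $\sqrt\eps$ (of order $\eps$ in finite dimensions), and explicitly left aside the setting of Theorem~\ref{thm:DS}. Other stability results concern convex functions \cite{DST}, the global slope \cite{LT}, or passage to the limit in eikonal equations with positive right-hand side \cite{LW}. We know of no earlier answer to \eqref{eq:question} for general nonconvex functions.\smallskip

We give two answers. Theorem~\ref{thm:stable} bounds $f-g$ in an arbitrary metric space, with no relation assumed between the slopes. For equal slopes it gives back Theorem~\ref{thm:DS}, and also the theorem of \cite{DLS} for the metric slope of real-valued functions. Theorems~\ref{thm:modulus} and~\ref{thm:optimal} then settle \eqref{eq:question} on every closed Riemannian manifold of dimension $n\geq2$. When $f$ ranges over the unit ball of $\mathcal{C}^k$ and $g$ over all continuous functions, the best bound is, up to constant factors,
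\begin{equation}\label{eq:omega}
\omega(\eps)=
\begin{cases}
\eps^{\frac{k-n}{k-1}}, & \text{if }k>n,\smallskip\\
\big(\log\frac1\eps\big)^{-n},\quad & \text{if }k=n,\smallskip\\
1, & \text{if }1<k<n,
\end{cases}
\qquad\qquad 0<\eps\leq\tfrac12 .
\end{equation}
Thus determination needs no smoothness, but it is uniformly stable exactly from the Morse--Sard threshold $k=n$ onwards.\smallskip

The method is to replace the dilation $(1+\eps)f$ of \cite{DS} by a nonlinear change of the values of $f$, which absorbs the error one level at a time. Such changes are familiar from the Kurdyka--{\L}ojasiewicz inequality \cite{K,BDLM}. We avoid transfinite induction by minimizing, as in \cite{DLS}, and by applying Ekeland's principle on a subset that preserves the slope, as in \cite{IZ}. The problem is thereby reduced to measuring the values taken by $f$, and by the nonsmooth function $g$, where $|\nabla f|$ is small. For $k>n$ we follow Yomdin's argument \cite{Y}. For $k=n$ that argument gives no decay, although the critical values are known to be negligible \cite{Bates,BKK}; we obtain the rate by iterating the Sobolev inequality over scales. The extremal examples use the geometry of Whitney's arc \cite{W}. Examples of Whitney's type, and Sard-type arguments for Lipschitz subsolutions, were used earlier in the study of the Mather quotient \cite{Mather,FFR}.\smallskip

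We close the introduction with notation. The outer Lebesgue measure on $\R$ is denoted by $\Leb$, and $0\cdot\infty=0$. Following \cite{DLS}, a sequence $(z_i)$ is \emph{asymptotically critical} for $g$ if it has no convergent subsequence and $\sum_i|\nabla g|(z_i)\,d(z_i,z_{i+1})<+\infty$.

\begin{definition}[admissible pair]
Two functions $f,g:M\to\R$ with everywhere finite slopes form an \emph{admissible pair} in either of the following cases:
\begin{enumerate}
\item[(A)] both are $\tau$-continuous and $\tau$-coercive for some topology $\tau$;
\item[(B)] $M$ is complete, and both are continuous and bounded from below.
\end{enumerate}
In case (A) we let $\gap(f,g)$ be the supremum of $f-g$ over $\Crit(g)$. In case (B) the supremum also includes the numbers $\liminf_i(f-g)(z_i)$, for all asymptotically critical sequences of $g$ along which $g$ is nonincreasing. In both cases we set
\begin{equation}\label{eq:Delta}
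\Delta(f,g)=\int_0^1\Leb\Big(f\big(\,[\,|\nabla f|-|\nabla g|>s\,|\nabla f|\,]\,\big)\Big)\,ds .
\end{equation}
\end{definition}

\noindent The integrand is nonincreasing in $s$, so $\Delta(f,g)\in[0,+\infty]$ is well defined. It vanishes if $|\nabla f|\leq|\nabla g|$.

\section{Main results}

We first prove the metric inequality, and then estimate its right-hand side on manifolds.

\begin{lemma}[key lemma]\label{lem:key}
Let $f,g:M\to\R$ have finite slopes, and let $a:\R\to[0,1]$ and $b:\R\to[0,+\infty]$ be lower semicontinuous and integrable. Set
\[
h(x)=f(x)-g(x)-\int_{-\infty}^{f(x)}a-\int_{-\infty}^{g(x)}b .
\]
Let $x\in M\setminus\Crit(g)$ satisfy
\begin{equation}\label{eq:strict}
\big(1-a(f(x))\big)\,|\nabla f|(x)<\big(1+b(g(x))\big)\,|\nabla g|(x).
\end{equation}
Then there is a sequence $y_i\to x$ such that
\[
g(y_i)<g(x),\qquad h(y_i)>h(x)\qquad\text{and}\qquad\frac{g(x)-g(y_i)}{d(x,y_i)}\longrightarrow|\nabla g|(x).
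\]
\end{lemma}

\noindent\textbf{Proof.} Since $|\nabla g|(x)>0$, there is a sequence $y_i\to x$ with the first and third properties. Put $d_i=d(x,y_i)$ and write $h=U\circ f-W\circ g$, where $U(t)=t-\int_{-\infty}^ta$ and $W(t)=t+\int_{-\infty}^tb$ are nondecreasing. The slope of $g$ is finite, so $g(y_i)\to g(x)$, and lower semicontinuity of $b$ gives
\[
\liminf_i\frac{W(g(x))-W(g(y_i))}{d_i}\geq\big(1+b(g(x))\big)\,|\nabla g|(x).
\]
If $L>|\nabla f|(x)$, then $f(y_i)\geq f(x)-Ld_i$ for large $i$. Lower semicontinuity of $a$ gives
\[
\limsup_i\frac{U(f(x))-U(f(y_i))}{d_i}\leq\limsup_i\frac1{d_i}\int_{f(x)-Ld_i}^{f(x)}(1-a)\leq\big(1-a(f(x))\big)L .
\]
Letting $L\searrow|\nabla f|(x)$ and using \eqref{eq:strict}, we get $h(y_i)>h(x)$ for all large $i$.\hfill$\Box$

\bigskip

\begin{proposition}[approximate comparison]\label{prop:comparison}
Let $f,g$ be an admissible pair, and let $\alpha,\beta:\R\to[0,+\infty]$ be integrable functions such that
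\[
|\nabla f|-|\nabla g|\leq\alpha(f)\,|\nabla f|+\beta(g)\,|\nabla g|\qquad\text{on }M\setminus\Crit(g).
\]
Then
\[
\sup_M\,(f-g)\leq\gap(f,g)+\int_\R\alpha+\int_\R\beta .
\]
\end{proposition}

\noindent\textbf{Proof.} Let $\eta>0$. By the Vitali--Carath\'eodory theorem there are lower semicontinuous functions $a_0\geq\alpha$ and $b_0\geq\beta$ with $\int(a_0+b_0)\leq\int(\alpha+\beta)+\eta$. Take $a=\min\{a_0,1\}$ and $b(t)=b_0(t)+\eta e^{-|t|}$. Then \eqref{eq:strict} holds at every $x\notin\Crit(g)$. Indeed, this is clear if $a(f(x))=1$ or $b(g(x))=+\infty$, and otherwise $a(f(x))\geq\alpha(f(x))$ and $b(g(x))>\beta(g(x))$. Let $h$ be as in Lemma~\ref{lem:key}.

It suffices to bound $f-g$ at a point $x\notin\Crit(g)$. The lemma provides $z_0$ with $g(z_0)<g(x)$ and $h(z_0)>h(x)$. Consider
\[
S=[g\leq g(z_0)]\cap[h\geq h(z_0)].
\]
For every $z\in S$ we have
\begin{equation}\label{eq:onS}
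(f-g)(x)\leq h(z)+\int(a+b)\leq(f-g)(z)+\int(\alpha+\beta)+3\eta .
\end{equation}
At a noncritical point of $S$, the sequence of Lemma~\ref{lem:key} lies in $S$. Hence $g|_S$ has the same slope as $g$ at every point of $S$. In particular, each minimizer of $g$ on $S$ belongs to $\Crit(g)$.

In case (A) such a minimizer exists, because $g(z_0)<\sup g$ makes $S$ a $\tau$-closed subset of a $\tau$-compact set. In case (B) the set $S$ is complete. Ekeland's principle \cite{E} yields successively points $z_i\in S$, $i\geq1$, with
\[
g(z_i)+2^{-i}d(z_{i-1},z_i)\leq g(z_{i-1}),\qquad g(z_i)\leq g(y)+2^{-i}d(y,z_i)\quad\text{for all }y\in S .
\]
Thus $|\nabla g|(z_i)\leq2^{-i}$, and
\[
\sum_{i\geq1}|\nabla g|(z_i)\,d(z_i,z_{i+1})\leq2\sum_{i\geq1}\big(g(z_i)-g(z_{i+1})\big)<+\infty .
\]
If a subsequence of $(z_i)$ converges, its limit minimizes $g$ on $S$. If none does, $(z_i)$ is asymptotically critical and $g$ is nonincreasing along it.

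In all cases $\inf_S(f-g)\leq\gap(f,g)$. We conclude by \eqref{eq:onS}, letting $\eta\searrow0$.\hfill$\Box$

\bigskip

Choosing $\alpha$ as small as possible gives the quantitative form of Theorem~\ref{thm:DS}.

\begin{theorem}[Stable Determination Theorem]\label{thm:stable}
For every admissible pair $f,g$ on a metric space $M$,
\[
-\gap(g,f)-\Delta(g,f)\ \leq\ f-g\ \leq\ \gap(f,g)+\Delta(f,g)\qquad\text{on }M.
\]
\end{theorem}

\noindent\textbf{Proof.} By symmetry it is enough to prove the upper bound, and we may assume $\Delta(f,g)<+\infty$. Let $E_s=f([\,|\nabla f|-|\nabla g|>s|\nabla f|\,])$ and fix $q\in(0,1)$. For $i\geq0$ choose a Borel set $H_i\supset E_{q^{i+1}}$ with the same outer measure, and put
\[
\alpha=\sum_{i\geq0}(q^i-q^{i+1})\,\mathbf{1}_{H_i}.
\]
If $|\nabla f|(x)>|\nabla g|(x)$, then $1-|\nabla g|(x)/|\nabla f|(x)$ belongs to $(q^{j+1},q^j]$ for some $j\geq0$. Then $f(x)\in H_i$ for all $i\geq j$, so $\alpha(f(x))\geq q^j$. Hence Proposition~\ref{prop:comparison} applies with $\beta=0$. Since $\Leb(E_s)$ is nonincreasing in $s$,
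\[
\int\alpha=\frac1q\sum_{i\geq0}(q^{i+1}-q^{i+2})\,\Leb(E_{q^{i+1}})\leq\frac1q\,\Delta(f,g).
\]
Let $q\nearrow1$.\hfill$\Box$

\bigskip

If the slopes agree, both terms $\Delta$ vanish. Case (A) then gives Theorem~\ref{thm:DS}, after adding a constant to $f$. Case (B) gives the theorem of \cite{DLS} for the metric slope, since its hypotheses make both gaps zero.\smallskip

Under an inequality of Kurdyka--{\L}ojasiewicz type, for $f$ alone, the stability is linear.

\begin{corollary}\label{cor:KL}
Let $f,g$ be an admissible pair with $\big||\nabla f|-|\nabla g|\big|\leq\eps$. Suppose that $\kappa(f)|\nabla f|\geq1$ on $M\setminus\Crit(f)$ for some integrable $\kappa:\R\to[0,+\infty]$. Then
\[
\|f-g\|_\infty\leq\max\{\gap(f,g),\gap(g,f)\}+\eps\int_\R\kappa .
\]
\end{corollary}

\noindent\textbf{Proof.} Apply Proposition~\ref{prop:comparison} to $(f,g)$ with $(\alpha,\beta)=(\eps\kappa,0)$, and to $(g,f)$ with $(\alpha,\beta)=(0,\eps\kappa)$.\hfill$\Box$

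\bigskip

A smooth function need not admit such a $\kappa$, and we now turn to finite smoothness. For the rest of this section, $M$ is a smooth, connected, closed Riemannian manifold of dimension $n\geq2$. We fix a real number $k>1$ and the integer $p$ with $p<k\leq p+1$. We write $\|\cdot\|_k$ for the norm of the H\"older space $\mathcal{C}^{p,k-p}$, computed in a fixed finite atlas. For integer $k$ this is the space $\mathcal{C}^{k-1,1}$, whose norm is equivalent on $\mathcal{C}^k$ to the usual one. So Theorems~\ref{thm:modulus} and~\ref{thm:optimal} also hold with the usual $\mathcal{C}^k$ norm.

The letters $c,C$ denote positive constants that depend only on $M$ (with its atlas) and $k$. In $\R^n$, we write $D$ for the derivative, $\vol$ for the volume, and $B_r$ for the open ball of radius $r$ about the origin.\smallskip

We shall use two known facts. First, if $u$ and $\ell$ are continuous and $|\nabla u|\leq\ell$, then
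\begin{equation}\label{eq:curve}
|u(x)-u(x')|\leq\int_\gamma\ell\qquad\text{for every rectifiable curve $\gamma$ from $x$ to $x'$.}
\end{equation}
Indeed, in the arc-length parametrization, $t\mapsto u(\gamma(t))+\int_0^t\ell\circ\gamma$ is continuous with nonnegative lower right Dini derivative, hence nondecreasing; the same applies to the reversed curve. The second fact comes from semialgebraic geometry \cite[Chapter~4]{YC}.
\begin{itemize}
\item[(SA)] Let $P$ be a real polynomial on $\R^n$ and $B$ a closed ball of radius $r$. Then $B\cap[P\leq0]$ has at most $C'$ connected components, and any two points of a component are joined inside it by a curve of length at most $C'r$. Here $C'$ depends only on $n$ and the degree of $P$.
\end{itemize}

The next lemma is the source of the logarithmic rate.

\begin{lemma}[values on a flat set]\label{lem:flat}
Let $K\subset\overline{B}_1\subset\R^n$ be nonempty and compact, let $0<R\leq\frac12$, and put $\rho=R+\dist(\cdot,K)$. If $u:B_3\to\R$ is Lipschitz and $|Du|\leq\rho^{\,n-1}$ almost everywhere, then
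\[
\Leb(u(K))\leq C\,\big(\log\tfrac1R\big)^{-n}.
\]
\end{lemma}

\noindent\textbf{Proof.} Put $w_j=2^{-j}$ and let $N\geq0$ be the largest integer with $w_N\geq2R$. Then $N+1\geq\frac12\log_2\frac1R$. For $0\leq j\leq N$ let $\mathcal{D}_j$ be the family of intervals $[iw_j^n,(i+1)w_j^n)$, $i\in\mathbb{Z}$. For $I\in\mathcal{D}_j$, denote by $3I$ and $5I$ its concentric dilates, and set
\[
v(I)=\vol\big([\rho\leq w_j]\cap[u\in3I]\big),\qquad
e(I)=\int_{[\rho\leq2w_j]\cap[u\in5I]}\Big(\frac{\rho}{w_j}\Big)^{n-1}dx .
\]
Let $\Sigma(I)$ be the sum of $e(J)$ over all $J\in\mathcal{D}_{j+1}\cup\dots\cup\mathcal{D}_N$ contained in $I$.\smallskip

\emph{Step 1: the Sobolev inequality.} For $I\in\mathcal{D}_j$, the Lipschitz function
\[
\phi=\min\Big\{1,\ \big(2-\rho/w_j\big)^+,\ \big(1-\dist(u,3I)/w_j^n\big)^+\Big\}
\]
has compact support in $B_3$. It equals $1$ on the set defining $v(I)$, and vanishes outside the set defining $e(I)$. The second term realizes the minimum only where $\rho\geq w_j$. Therefore $|D\phi|\leq w_j^{-1}(\rho/w_j)^{n-1}$ almost everywhere, and $\|\phi\|_{L^{n/(n-1)}}\leq C\|D\phi\|_{L^1}$ yields
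\begin{equation}\label{eq:sobolev}
e(I)\geq c\,\Leb(I)^{1/n}\,v(I)^{1-1/n}.
\end{equation}

\emph{Step 2: summing over scales.} Fix $x\in B_3$. For each $i$, the value $u(x)$ lies in $5J$ for five intervals $J\in\mathcal{D}_i$. As $n\geq2$, the geometric sum of $(\rho(x)/w_i)^{n-1}$ over the indices with $\rho(x)\leq2w_i$ is at most $2^n$. Moreover, if $J\in\mathcal{D}_i$ is contained in $I\in\mathcal{D}_j$ and $i>j$, then $5J\subset3I$ and $2w_i\leq w_j$. Integrating in $x$, we obtain
\begin{equation}\label{eq:packing}
\Sigma(I)\leq5\cdot2^n\,v(I)\qquad\text{and}\qquad\sum_{I\in\mathcal{D}_0}\big(e(I)+\Sigma(I)\big)\leq5\cdot2^n\,\vol(B_3).
\end{equation}
With \eqref{eq:sobolev}, the first inequality gives a constant $c_1=c_1(n)>0$ such that
\begin{equation}\label{eq:growth}
e(I)\geq c_1\,\Leb(I)^{1/n}\,\Sigma(I)^{1-1/n}.
\end{equation}

\emph{Step 3: iteration.} Let $E=u(K)$. We claim that for a small $\theta=\theta(n)>0$,
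\begin{equation}\label{eq:induction}
e(I)+\Sigma(I)\geq\theta^n(N+1-j)^n\,\Leb(E\cap I)\qquad\text{for all }I\in\mathcal{D}_j,\ 0\leq j\leq N.
\end{equation}
Let first $j=N$, and suppose $u(x)\in I$ for some $x\in K$. On the ball of radius $w_N/2$ about $x$ we have $\rho\leq w_N$, hence $|u-u(x)|\leq w_N^n/2$. So $v(I)\geq c\,\Leb(I)$, and \eqref{eq:sobolev} gives \eqref{eq:induction} for small $\theta$.

Now let $j<N$ and $t=N-j\geq1$, and assume the claim for $j+1$. Adding it over the intervals of $\mathcal{D}_{j+1}$ contained in $I$ gives $\Sigma(I)\geq(\theta t)^n\Leb(E\cap I)$. By \eqref{eq:growth} and $\Leb(I)\geq\Leb(E\cap I)$,
\[
e(I)+\Sigma(I)\geq\big(c_1(\theta t)^{n-1}+(\theta t)^n\big)\,\Leb(E\cap I).
\]
Since $(t+1)^n-t^n\leq2^nt^{n-1}$, the claim for $j$ follows provided $\theta\leq2^{-n}c_1$.

Finally, we add \eqref{eq:induction} over $\mathcal{D}_0$ and use \eqref{eq:packing} to get $\Leb(E)\leq C(N+1)^{-n}$.\hfill$\Box$

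\bigskip

For $u=f$ and $k>n$, the following estimate is due to Yomdin \cite{Y}.

\begin{proposition}[near-critical values]\label{prop:near}
Let $\|f\|_k\leq1$ and $0<\delta\leq\frac12$. If $u:M\to\R$ is continuous and $|\nabla u|\leq|\nabla f|+\delta$, then
\[
\Leb\big(u([\,|\nabla f|\leq\delta\,])\big)\leq C\,\omega(\delta).
\]
\end{proposition}

\noindent\textbf{Proof.} By \eqref{eq:curve}, $u$ is $C$-Lipschitz, so $\Leb(u(M))\leq C$. We may therefore assume that $k\geq n$ and that $\delta$ is small.

Cover $M$ by the unit balls of finitely many charts, each defined on a neighborhood of $\overline{B}_3$. We work in one chart, with the Euclidean metric. Let $F$ be $Df$ divided by a large constant, and divide $u$ by a larger one. Then $|\nabla u|\leq|F|+\delta$ on $B_3$, and it suffices to estimate $\Leb(u(Z))$, where
\[
Z=\{x\in\overline{B}_1:|F(x)|\leq\delta\}.
\]
When $k=n$ we can also arrange that all partial derivatives of order at most $n-2$ of the components of $F$ are $1$-Lipschitz.

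Put $r=\delta^{1/(k-1)}$. Let $B$ be a closed ball of radius $r$ centered in $Z$, and let $P$ be the Taylor polynomial of $F$ of degree $p-1$ at its center. On $B$ we have $|F-P|\leq C_0r^{k-1}=C_0\delta$. So the set $B\cap[\,|P|^2\leq(1+C_0)^2\delta^2\,]$ contains $Z\cap B$, and $|F|\leq(1+2C_0)\delta$ on it. By (SA) and \eqref{eq:curve}, $\Leb(u(Z\cap B))\leq C\delta r$.

Let $X\subset Z$, and let $X^r$ be its open $r$-neighborhood. A maximal $r$-separated subset of $X$ has at most $Cr^{-n}\vol(X^r)$ points. Hence
\begin{equation}\label{eq:cover}
\Leb(u(X))\leq C\,\delta\,r^{1-n}\,\vol(X^r)=C\,\delta^{\frac{k-n}{k-1}}\,\vol(X^r).
\end{equation}
For $k>n$ we take $X=Z$, and the proof is finished.\smallskip

Let now $k=n$. Put $\mu_l=r^{3^{-l}}$ for $0\leq l\leq n-2$, and $\mu=\mu_{n-2}$. As $\delta$ is small, we may assume that $R:=\mu^{1/(n-1)}\leq\frac12$. Let $K$ be the set of points of $Z$ at which, for each $l\leq n-2$, all partial derivatives of order $l$ of the components of $F$ are at most $\mu_l$ in absolute value. The condition for $l=0$ holds on all of $Z$, because $\delta\leq r$.

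Let $x\in Z\setminus K$, and let $l\geq1$ be the least order at which the condition fails. There are a partial derivative $\psi$ of order $l-1$ of a component of $F$ and an index $i$ with $|\psi(x)|\leq\mu_{l-1}=\mu_l^3$ and $|\partial_i\psi(x)|>\mu_l$. Since $r\leq\mu_l^3\leq\mu_l/2$, the ball of radius $r$ about $x$ lies in
\[
G=\{y\in B_2:\ |\psi(y)|\leq2\mu_l^3,\ \ |\partial_i\psi(y)|\geq\mu_l/2\}.
\]
Cut each chord of $B_2$ parallel to the $i$-th axis into at most $C/\mu_l$ segments of length at most $\mu_l/4$. On a segment that meets $G$ we have $|\partial_i\psi|\geq\mu_l/4$, so its intersection with $G$ has length at most $16\mu_l^2$. Thus $\vol(G)\leq C\mu_l\leq C\mu$. There are at most $C$ choices of $(\psi,i)$, so \eqref{eq:cover} gives $\Leb(u(Z\setminus K))\leq C\mu$.

If $K\neq\emptyset$, Taylor's formula at a nearest point of $K$ gives, on $B_3$,
\[
|\nabla u|\leq|F|+\delta\leq C\big(\mu+\dist(\cdot,K)^{n-1}\big)\leq C\big(R+\dist(\cdot,K)\big)^{n-1}.
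\]
By Lemma~\ref{lem:flat}, $\Leb(u(K))\leq C(\log\frac1R)^{-n}$. Since $\mu$ and $R$ are fixed positive powers of $\delta$, both contributions are at most $C(\log\frac1\delta)^{-n}$.\hfill$\Box$

\bigskip

We can now answer \eqref{eq:question}. No smoothness is required of $g$, and nothing is assumed about the critical set of $f$.

\begin{theorem}[modulus of determination]\label{thm:modulus}
Let $M$ be a connected closed Riemannian manifold of dimension $n\geq2$, let $k>1$ and $0<\eps\leq\frac12$. Let $f,g:M\to\R$ satisfy
\begin{enumerate}
\item[(i)] $\|f\|_k\leq1$ and $g$ is continuous;
\item[(ii)] $\big||\nabla f|(x)-|\nabla g|(x)\big|\leq\eps$ for all $x\in M$.
\end{enumerate}
Then, with $\omega$ as in \eqref{eq:omega},
\[
\|f-g\|_\infty\leq\sup_{\Crit(f)\cup\Crit(g)}|f-g|\ +\ C\,\omega(\eps).
\]
\end{theorem}

\noindent\textbf{Proof.} The pair is admissible of type (A). By Theorem~\ref{thm:stable} it suffices to bound $\Delta(f,g)$ and $\Delta(g,f)$. For $s\in(0,1)$, both sets
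\[
[\,|\nabla f|-|\nabla g|>s|\nabla f|\,]\qquad\text{and}\qquad[\,|\nabla g|-|\nabla f|>s|\nabla g|\,]
\]
are contained in $[\,|\nabla f|\leq\eps/s\,]$. For $s\geq2\eps$ we apply Proposition~\ref{prop:near} with $\delta=\eps/s\geq\eps$, to $u=f$ and to $u=g$. For $s<2\eps$ we use that $f$ and $g$ are $C$-Lipschitz, by \eqref{eq:curve}. This gives
\[
\Delta(f,g)+\Delta(g,f)\leq C\eps+C\int_{2\eps}^1\omega(\eps/s)\,ds .
\]
The right-hand side is at most $C\omega(\eps)$. This is clear for $k<n$, and it holds for $k>n$ because $\frac{k-n}{k-1}<1$. For $k=n$, the integrand is bounded, and it is at most $2^n\omega(\eps)$ when $s\geq\sqrt\eps$.\hfill$\Box$

\section{Pertinence of the estimates and illustrative examples}

This section shows that the above bounds cannot be improved. In the first example, Theorem~\ref{thm:stable} holds with equality. The example also shows that, on a general compact space, uniformly close slopes do not force close functions, even if $f$ is fixed and has a single critical point.

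\begin{example}\label{ex:star}
For $i\geq1$, endow a copy $M_i$ of $[0,i]$ with the distance $\min\{|t-t'|,1/i\}$. Glue these spaces at their origins, measuring distances between different copies through the common origin $o$. The resulting space is compact. Define
\[
f(t)=\frac t{i^2}\quad\text{on }M_i,\qquad\qquad g_j(t)=\begin{cases}f(t)+t/j,&\text{on }M_j,\\ f(t),&\text{elsewhere.}\end{cases}
\]
These functions are Lipschitz and vanish at $o$, which is their only critical point. The slopes of $f$ and $g_j$ differ by at most $1/j$, yet $\max(g_j-f)=1$. On $M_j\setminus\{o\}$ we have $|\nabla g_j|-|\nabla f|=\frac j{j+1}|\nabla g_j|$, and elsewhere the slopes agree. Since $\Leb(g_j(M_j))=\frac{j+1}j$, we find $\Delta(g_j,f)=1$.\qed
\end{example}

To prove that $\omega$ is optimal, we fold a long, almost level valley into a cube. The difficulty is to prevent shortcuts over or along its walls without creating critical points, since $g$ would have to agree with $f$ there.\smallskip

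Write points of $\R^n$ as $(t,y)\in\R\times\R^{n-1}$, and put $Q=[-1,1]^n$ and $\lambda=2^{-n/2}$. For $\sigma\in\{-1,1\}^n$ and $0<a\leq\frac12$ set
\[
S^a_\sigma(x)=\frac\sigma2+\frac{1-a}2\,x,\qquad A_\sigma(t,y)=\Big(\sum_{i=1}^n2^{-i}\sigma_i+4^{-n}t,\ \lambda y\Big).
\]
The $2^n$ cubes $S_\sigma^a(Q)$ are disjoint, and almost fill $Q$ when $a$ is small. The $2^n$ boxes $A_\sigma(Q)$ are strung along the $t$-axis. Their projections on this axis are disjoint intervals of $(-1,1)\setminus\{0\}$, half of them on each side of $0$. We say that a diffeomorphism of $\R^n$ is \emph{supported inside} $Q$ if it is the identity off a compact subset of the interior of $Q$.

\begin{lemma}[one folding]\label{lem:fold}
For every $a\in(0,\frac12]$ there is a smooth diffeomorphism $H_a$, supported inside $Q$, such that $H_a\circ S_\sigma^a=A_\sigma$ on $Q$ for all $\sigma$, and
\[
\|(DH_a)^{-1}\|\leq C,\qquad|D^lH_a|\leq Ca^{-l}\quad(1\leq l\leq p+1).
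\]
\end{lemma}

\noindent\textbf{Proof.} There is a smooth diffeomorphism $H$, supported inside $Q$, with $H(\frac\sigma2+\frac x4)=A_\sigma(x)$ for all $x\in Q$ and all $\sigma$. Indeed, both families of affine embeddings of $Q$ can be shrunk about their centers to homotheties of the same small ratio. Since $n\geq2$, the centers of the first family can be moved to those of the second, in the interior of $Q$ and without collisions. The isotopy extension theorem \cite[Chapter~8]{H} then gives $H$, which does not depend on $a$.

Choose a smooth even function $\zeta$, nonincreasing on $[0,+\infty)$, equal to $1$ on $[0,1-a]$ and to $0$ on $[1-\frac a2,+\infty)$, with $|\zeta^{(l)}|\leq Ca^{-l}$ for $l\leq p+1$. Put
\[
\Theta(x)=\nu(x)\,x,\qquad\nu(x)=1-\Big(1-\frac1{2(1-a)}\Big)\prod_{i=1}^n\zeta(x_i)\ \in\ [\tfrac12,1].
\]
The derivative $\partial_i\nu(x)$ vanishes unless $x\in Q$ and $|x_i|\geq\frac12$, and $x_i\,\partial_i\nu(x)\geq0$. Hence $x\cdot D\nu\geq\frac12|D\nu|$. It follows that $\Theta$ maps each ray from the origin bijectively onto itself, and that
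\[
(D\Theta)^{-1}=\frac1\nu\Big(\mathrm{Id}-\frac{x\otimes D\nu}{\nu+x\cdot D\nu}\Big)
\]
has norm at most $2(1+2\sqrt n)$. So $\Theta$ is a diffeomorphism supported inside $Q$. It satisfies $|D^l\Theta|\leq Ca^{-l}$, and $\Theta((1-a)x)=x/2$ for $x\in Q$.

Define $\Psi(\frac\sigma2+\frac x2)=\frac\sigma2+\frac12\Theta(x)$ for $x\in Q$ and all $\sigma$, and let $\Psi$ be the identity outside $Q$. Then $\Psi(S_\sigma^a(x))=\frac\sigma2+\frac x4$ for $x\in Q$, and $H_a=H\circ\Psi$ has the required properties.\hfill$\Box$

\bigskip

For an integer $N\geq1$, define
\begin{equation}\label{eq:mN}
m_N=\Big(2\sum_{j=0}^{N-1}2^{(k-n)j/k}\Big)^{-k}.
\end{equation}

\begin{lemma}[long valley]\label{lem:valley}
For every $N\geq1$ there is a smooth diffeomorphism $\Phi=(T,Y):\R^n\to\R\times\R^{n-1}$, supported inside $Q$, such that $V=|Y|^2$ has the following properties, with constants independent of $N$.
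\begin{enumerate}
\item[(i)] The restriction of $V$ to $2Q$ satisfies $\|m_NV\|_k\leq C$.
\item[(ii)] Every rectifiable curve $\gamma$ from $\Phi^{-1}(0)$ to $\partial Q$ satisfies
\[
\mathrm{cost}(\gamma):=\int_\gamma\big(|DV|+2^{-(n-1)N}\big)\geq c .
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: construction.} For $0\leq j<N$ put $a_j=m_N^{1/k}\,2^{(k-n)j/k}$, so that $\sum_ja_j=\frac12$. To a word $\xi=(\sigma^0,\dots,\sigma^{j-1})$ of length $j\leq N$ associate the maps
\[
S_\xi=S^{a_0}_{\sigma^0}\circ\dots\circ S^{a_{j-1}}_{\sigma^{j-1}},\qquad A_\xi=A_{\sigma^0}\circ\dots\circ A_{\sigma^{j-1}} .
\]
The map $S_\xi$ is a homothety of ratio $2^{-j}\prod_{i<j}(1-a_i)\in[2^{-j-1},2^{-j}]$. We call $S_\xi(Q)$ a \emph{cell of generation $j$}. The corresponding box has the form $A_\xi(Q)=J_\xi\times[-\lambda^j,\lambda^j]^{n-1}$, where $J_\xi$ is an interval.

Let $\Phi_0$ be the identity. Let $\Phi_{j+1}$ equal $A_\xi\circ H_{a_j}\circ S_\xi^{-1}$ on each cell $S_\xi(Q)$ of generation $j$, and $\Phi_j$ elsewhere. By induction and Lemma~\ref{lem:fold}, $\Phi_j=A_\xi\circ S_\xi^{-1}$ on such a cell. So $\Phi_{j+1}$ is the composition of $\Phi_j$ with diffeomorphisms supported inside these cells. Therefore $\Phi=\Phi_N$ is a diffeomorphism supported inside $Q$. It maps each cell onto its box, and it equals $A_\xi\circ S_\xi^{-1}$ on the boundary of $S_\xi(Q)$.

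For $x\in Q$, let $j(x)$ be the largest $j\leq N-1$ such that $x$ lies in a cell $S_\xi(Q)$ of generation $j$. Near $x$ in that cell,
\begin{equation}\label{eq:V}
V=2^{-nj}\;V_0\circ H_{a_j}\circ S_\xi^{-1},\qquad\text{where }j=j(x)\text{ and }V_0(t,y)=|y|^2 .
\end{equation}

\emph{Step 2: proof of (i).} For $x\in Q$ put $w(x)=a_j2^{-j}$ with $j=j(x)$, so that $w(x)^k=m_N2^{-nj}$. Put $w=1$ on $2Q\setminus Q$. By \eqref{eq:V} and Lemma~\ref{lem:fold},
\[
|D^l(m_NV)|\leq C\,w^{k-l}\quad\text{on }2Q,\qquad0\leq l\leq p+1 .
\]
As $w\leq1$, the derivatives of order at most $p$ are bounded.

Let $x,x'\in2Q$ and $s=|x-x'|>0$. On the closure $G$ of $[w\leq s]$ we have $|D^p(m_NV)|\leq Cs^{k-p}$. Off $G$ we have $|D^{p+1}(m_NV)|\leq Cs^{k-p-1}$. Integrate the second bound along the segment $[x,x']$, up to its first point in $G$ and from its last point in $G$, and use the first bound at these two points. If the segment misses $G$, integrate along all of it. In either case $|D^p(m_NV)(x)-D^p(m_NV)(x')|\leq Cs^{k-p}$.\smallskip

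\emph{Step 3: crossing a cell.} We claim that there is $c_2>0$ with the following property. If $\xi$ has length $j\leq N$, and $\gamma$ is a rectifiable curve on which $|Y|\leq\lambda^j$ and $T$ takes both end values of $J_\xi$, then
\begin{equation}\label{eq:cross}
\mathrm{cost}(\gamma)\geq c_2\,2^{-nj}.
\end{equation}
Passing to a subarc, we may assume that $T$ stays in $J_\xi$. Then $\gamma$ lies in the cell $S_\xi(Q)$ and joins two opposite faces, so its length is at least $2^{-j}$. This gives \eqref{eq:cross} for $j=N$, if $c_2\leq1$. Let $j<N$, and assume the claim for $j+1$. There are three cases.
\begin{enumerate}
\item[(a)] $|Y|\leq\lambda^{j+1}$ on $\gamma$. Then $\gamma$ has disjoint subarcs on which $T$ crosses the $2^n$ disjoint intervals of the next generation inside $J_\xi$. Each costs at least $c_22^{-n(j+1)}$, and \eqref{eq:cross} follows with the same $c_2$.

\item[(b)] $\max_\gamma|Y|>\lambda^{j+1}$ and $\min_\gamma|Y|\leq\lambda^{j+2}$. Then the cost is at least the oscillation of $V$ on $\gamma$, which exceeds $(2^{-n}-4^{-n})\,2^{-nj}$.

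\item[(c)] $|Y|>\lambda^{j+2}$ on $\gamma$. Let $x$ be a point of $\gamma$, and put $i=j(x)\geq j$. Then $\lambda^{j+2}<|Y(x)|\leq\sqrt n\,\lambda^i<\lambda^{i-1}$, so $i\leq j+2$. By \eqref{eq:V} and the bound on $(DH_{a_i})^{-1}$,
\[
|DV(x)|\geq c\;2^{-ni}\,2^{i}\,\frac{|Y(x)|}{\lambda^i}\geq c\;2^{-nj}\,2^{j}.
\]
Since $\gamma$ has length at least $2^{-j}$, its cost is at least $c\,2^{-nj}$.
\end{enumerate}
The constants in (b) and (c) do not depend on $j$, $N$ or $c_2$. So the claim holds for $c_2$ small enough.\smallskip

\emph{Step 4: proof of (ii).} The curve starts with $T=0$ and $Y=0$. If $|Y|$ exceeds $\lambda$ on it, then $V$ varies by at least $2^{-n}$. Otherwise it ends with $T=\pm1$, so $T$ crosses an interval of the first generation and \eqref{eq:cross} applies with $j=1$.\hfill$\Box$

\bigskip

\begin{theorem}[optimality]\label{thm:optimal}
Let $M$ be a connected closed Riemannian manifold of dimension $n\geq2$, and let $k>1$. For every $\eps\in(0,\frac12]$ there are $f\in\mathcal{C}^\infty(M)$ with $\|f\|_k\leq1$ and a Lipschitz function $g$ such that
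\begin{enumerate}
\item[(i)] $|\nabla f|\leq|\nabla g|\leq|\nabla f|+\eps$ on $M$;
\item[(ii)] $f=g$ on $\Crit(f)\cup\Crit(g)$;
\item[(iii)] $\|f-g\|_\infty\geq c\,\omega(\eps)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Let $N\geq1$ be the least integer with
\begin{equation}\label{eq:N}
m_N\,2^{-(n-1)N}\leq\eps .
\end{equation}
We first check that $m_N\geq c\,\omega(\eps)$. If $k<n$, the sum in \eqref{eq:mN} is bounded. If $k=n$, then $m_N=(2N)^{-n}$ and $N\leq C\log\frac1\eps$. If $k>n$, then $m_N$ is comparable to $2^{-(k-n)N}$, and minimality of $N$ gives $2^{-(k-1)N}\geq c\,\eps$.

Identify a fixed open subset of $M$ with $\R^n$ by a chart. Fix a smooth function $\chi$, supported in $2Q$ and equal to $1$ near $Q$. With $T$ and $V$ from Lemma~\ref{lem:valley}, set
\[
f=c_0\,m_N\,\chi\cdot(V+\eta T),
\]
extended by zero. We choose $c_0\in(0,1]$, depending only on $M$ and $k$, so that $\|c_0m_N\chi V\|_k\leq\frac12$. We then take $\eta>0$ so small that $\|f\|_k\leq1$ and $\eta|DT|\leq\frac12\,2^{-(n-1)N}$ on $Q$. The function $V+\eta T$ is the composition of $|y|^2+\eta t$ with a diffeomorphism. Hence the nonempty closed set $\Crit(f)$ does not meet $Q$.

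Put $\ell=|\nabla f|+\eps$ and consider the usual value function of the eikonal equation,
\[
g(x)=\inf\Big\{f(z)+\int_\gamma\ell\ :\ z\in\Crit(f),\ \gamma\text{ a rectifiable curve from $x$ to $z$}\Big\}.
\]
By \eqref{eq:curve}, $g\geq f$, and equality holds on $\Crit(f)$. Concatenating curves shows that $g$ is Lipschitz and $|\nabla g|\leq\ell$. If $0<r<\dist(x,\Crit(f))$, every competing curve meets the sphere of radius $r$ about $x$, so
\[
g(x)\geq\min_{d(x,x')=r}g(x')+r\min_{d(x,x')\leq r}\ell(x').
\]
Thus $|\nabla g|=\ell$ off $\Crit(f)$. This proves (i). It also gives $\Crit(g)\subset\Crit(f)$, whence (ii).

Let $x_0=\Phi^{-1}(0)$, so that $f(x_0)=0$. A curve $\gamma$ from $x_0$ to $z\in\Crit(f)$ must leave $Q$. Let $\gamma_0$ be its initial arc, up to its first point $x_1$ on $\partial Q$. By \eqref{eq:curve} on the remaining arc,
\[
f(z)+\int_\gamma\ell\ \geq\ f(x_1)+\int_{\gamma_0}\ell\ \geq\ -m_N\eta+\int_{\gamma_0}\ell .
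\]
By \eqref{eq:N} and the choice of $\eta$, we have $|Df|+\eps\geq\frac12c_0m_N\big(|DV|+2^{-(n-1)N}\big)$ on $Q$. The Riemannian and Euclidean metrics are comparable on $Q$. So Lemma~\ref{lem:valley}(ii) gives $\int_{\gamma_0}\ell\geq c_3m_N$, where $c_3>0$ depends only on $M$ and $k$. Requiring also $\eta\leq c_3/2$, we obtain $g(x_0)-f(x_0)\geq c_3m_N/2\geq c\,\omega(\eps)$.\hfill$\Box$

\bigskip

\noindent\textit{Final conclusion}. Determination by the metric slope is the case $\Delta=0$ of an inequality that holds for arbitrary finite slopes, under either coercivity or completeness. The effect of an error in the slope is controlled by the measure of the values taken near the critical regime, that is, where the slope is small. On closed manifolds this leads to the exact modulus \eqref{eq:omega} for every $k>1$ and $n\geq2$. Two questions are left open. The function $g$ of Theorem~\ref{thm:optimal} is only Lipschitz, and we do not know whether the modulus improves when both functions are bounded in $\mathcal{C}^k$. Also, Lemma~\ref{lem:key} uses the local nature of the slope, so our proof does not cover the nonlocal descent moduli of \cite{DMS,DLS}.

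\end{document}
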